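# On Lifetime Regret for Online and Tiered Reinforcement Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear MDP with a positive sub-optimality gap $\Delta_{\min}$, an online learner can keep its regret over infinitely many episodes finite with high probability. The best known bound on this *lifetime regret* is $\tilde O(d^3H^5/\Delta_{\min})$, where $d$ is the dimension and $H$ the episode length, and the optimal dependence on $d$ and $H$ has been open. We present Nested Interval Value Iteration (NI-VI), which splits its log into levels and constrains the estimates of each level by those of the coarser ones. Its lifetime regret is $\tilde O(d^2H^3/\Delta_{\min}+d^6H^{9/2})$, and we prove that no algorithm improves the first term by more than logarithmic factors. We then consider tiered reinforcement learning, where one stream of episodes explores on behalf of another. An ensemble of pessimistic policies gives the second stream the same lifetime bound *in expectation*. To our knowledge, such a guarantee was previously available only for tabular MDPs, with a constant that depends on the smallest visitation probabilities. Our algorithms run in polynomial time and do not know the gap. They need neither unique optimal actions nor any coverage or spanning condition.

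## 1 Introduction

We consider episodic reinforcement learning (RL) in a system that is never switched off. When optimal actions beat sub-optimal ones by a margin $\Delta_{\min}>0$, one can hope that the total loss over the life of the system is finite.

For linear MDPs, Papini et al. (2021) proved such a bound under a spanning condition on the optimal features. Zhang et al. (2024) removed the condition and obtained $\tilde O(d^3H^5/\Delta_{\min})$ with high probability, leaving the optimal powers of $d$ and $H$ open. Zhang, Zheng and Xue (2026) reached a leading term $d^2H^3/\Delta_{\min}$, but their bound grows as $\log^3K$ in the number of episodes $K$. Their lower bound for general algorithms is smaller by a factor of $d$.

In expectation, the worst-case regret of a single stream of episodes must grow with $\log K$. Huang et al. (2022) showed that with two streams, an *exploration tier* and an *exploitation tier*, the second can have finite expected regret. Their result is tabular. Its constant diverges as the visitation probabilities of optimal policies tend to zero, so it does not carry over to infinite state spaces. This leads to the following question.

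> *What is the smallest lifetime regret in a linear MDP, with high probability for one learner, and in expectation for an exploitation tier?*

We show that both answers have leading term $\tilde\Theta(d^2H^3/\Delta_{\min})$.

Our approach shares some ingredients with the offline method of Nguyen-Tang et al. (2023). They run a constrained pessimistic value iteration on a sequence of splits of an adaptively collected log, which yields an ensemble of policies. A member of the ensemble acts optimally wherever its uncertainty is below the gap. They count the logged episodes with larger uncertainty, and transfer the count to deployment by a multiplicative online-to-batch inequality.

We split the log by uncertainty instead of by time. Each split then stays finite forever, so its confidence radius never has to grow. We also collect the log along the deployed policy, so the transfer costs no concentrability coefficient.

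### Our Contributions

| Protocol | Source | Bound, up to logarithms | Free of $K$ |
|---|---|---|---|
| Online, high probability | Zhang et al. (2024) | $d^3H^5/\Delta_{\min}$ | yes |
| Online, expectation | Zhang et al. (2026) | $d^2H^3/\Delta_{\min}+d^6H^5$ | no |
| Online, high probability | **Theorem 1** | $d^2H^3/\Delta_{\min}+d^6H^{9/2}$ | yes |
| Tiered, expectation | Huang et al. (2022) | tabular, depends on visitation probabilities | yes |
| Tiered, expectation | **Theorem 2** | $d^2H^3/\Delta_{\min}+d^6H^{9/2}$ | yes |
| Lower bound, online | Zhang et al. (2026) | $dH^3\log K/\Delta_{\min}$ | |
| Lower bound, both | **Theorem 3** | $d^2H^3/\Delta_{\min}$ | |

*Table 1: Gap-dependent regret. The tiered rows refer to the exploitation tier.*

1. We improve the leading term of the high-probability lifetime regret by a factor of $dH^2$.
2. We extend tiered RL to linear MDPs and remove all dependence on visitation probabilities. Both tiers retain the worst-case leading term $\tilde O(d\sqrt{H^3K})$.
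3. We prove a lower bound for all algorithms that matches the leading terms of both results.

## 2 Related Work

**Gap-dependent online RL.** He et al. (2021a) proved polylogarithmic regret for linear MDPs, and the later bounds are described above. Sorting samples into levels of uncertainty goes back to Auer (2002). He et al. (2021b) brought it to linear MDPs, including a level pointer that only decreases within an episode, and Zhang et al. (2024) build on this design. Variance-weighted regression with monotone, rarely updated value functions is taken from He et al. (2023); see also Agarwal et al. (2023) and Zhou and Gu (2022). What we add is a way to combine the two designs. Nested two-sided intervals let a single potential telescope through all changes of level in an episode.

**Pessimism on adaptive data.** Wang et al. (2022) and Nguyen-Tang et al. (2023) prove gap-dependent offline bounds under coverage assumptions. Huang et al. (2022) apply pessimistic value iteration to the log of an online learner. In bandits with cost-free exploration (Avner et al., 2012), time-independent regret is due to Rouyer and Seldin (2020). Our intervals serve as policy certificates in the sense of Dann et al. (2019).

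## 3 Problem Setting

**Episodic MDPs.** The state space $\mathcal S$ is arbitrary, the action set $\mathcal A$ is finite, and episodes have $H$ steps. Observed rewards lie in $[0,1]$ and have mean $r_h(s,a)$. Write $P_hf(s,a)$ for the mean of $f$ at the next state, and $T_hf=r_h+P_hf$. The optimal values satisfy $Q_h^*=T_hV_{h+1}^*$ and $V_h^*=\max_aQ_h^*(\cdot,a)$. All value functions vanish at step $H+1$.

**Definition 1 (Linear MDP; Jin et al., 2020).** There are known features $\phi_h(s,a)\in\mathbb R^d$ of norm at most $1$ such that
$$r_h=\phi_h^\top\theta_h,\qquad P_hf=\phi_h^\top\textstyle\int f\,d\mu_h,$$
where $\|\theta_h\|_2\le\sqrt d$ and $\|\int f\,d\mu_h\|_2\le\sqrt d\,\|f\|_\infty$. The *tabular case* has $S$ states, $A$ actions and one-hot features, so $d=SA$.

**Assumption 1 (Gap).** Let $\Delta_h(s,a)=V_h^*(s)-Q_h^*(s,a)$. The infimum $\Delta_{\min}$ of its positive values lies in $(0,H]$. Ties between optimal actions are allowed.

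**Online protocol.** In episode $k$ the learner receives an arbitrary initial state and runs a policy $\pi^k$, which may depend on the history within the episode. Its regret is
$$\mathrm{Reg}(K)=\sum_{k\le K}(V_1^*-V_1^{\pi^k})(s_1^k)=\sum_{k\le K}\mathbb E_{\pi^k}\Big[\sum_h\Delta_h(s_h,a_h)\,\Big|\,s_1=s_1^k\Big].$$
The lifetime regret is $\mathrm{Reg}(\infty)$.

**Tiered protocol (Huang et al., 2022).** In round $k$ the learner chooses an exploration policy $\pi^{O,k}$ and an exploitation policy $\pi^{E,k}$. Each is run for one episode from the same initial distribution. The regrets $\mathrm{Reg}^O$ and $\mathrm{Reg}^E$ are defined as above, with each term averaged over the initial state.

**Notation.** The letter $C$ denotes absolute constants, and $\mathrm{clip}$ is projection onto $[0,H]$. Put $(\kappa,\nu)=(d,d^3H)$ in general and $(\kappa,\nu)=(1,S)$ in the tabular case. Define
$$\Lambda=\kappa dH^3,\qquad \Xi=\sqrt\kappa\,\nu^{3/2}dH^3 .$$
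Thus $(\Lambda,\Xi)$ is $(d^2H^3,\ d^6H^{9/2})$ in general and $(SAH^3,\ S^{5/2}AH^3)$ in the tabular case.

## 4 Nested Interval Value Iteration

### 4.1 Algorithm

Given $\delta\in(0,1)$, level $l\ge1$ has accuracy $\varepsilon_l=H2^{-l}$ and parameters
$$\iota_l=c_0\Big(l+\log\frac{2dH}\delta\Big),\quad \beta_l=21\sqrt{\kappa\iota_l},\quad M_l=c_1\nu\iota_l^4,\quad \Gamma_l=55M_l^{3/2}H^2 .$$
We will show that it is used in at most
$$N_l=c_2\big(\Lambda\iota_l^3/\varepsilon_l^2+\Xi\iota_l^9/\varepsilon_l\big)$$
episodes. Here $c_1,c_2,c_0$ are large absolute constants, chosen in this order.

For each step $h$, level $l$ keeps its own dataset $\mathcal D_h^l$ of weighted transitions $(s_t,a_t,r_t,s_t',\sigma_t)$. With $\phi_t=\phi_h(s_t,a_t)$ and $\lambda=1/(4dH^2)$, let
$$\Sigma_h^l=\lambda I+\sum_t\frac{\phi_t\phi_t^\top}{\sigma_t^2},\qquad x_h^l=\|\phi_h\|_{(\Sigma_h^l)^{-1}},\qquad \hat P_h^lf=\phi_h^\top(\Sigma_h^l)^{-1}\sum_t\frac{\phi_tf(s_t')}{\sigma_t^2}.$$
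Define $\hat T_h^lf$ in the same way, with targets $r_t+f(s_t')$.

Each level also keeps functions $\underline Q_h^l$ and $\overline Q_h^l$. Their maxima over actions are $\underline V_h^l$ and $\overline V_h^l$. To *refresh* level $l$ is to set, for $h=H,\dots,1$,
$$\begin{aligned}\overline Q_h^l&\leftarrow\min\big\{\overline Q_h^l,\ \overline Q_h^{l-1},\ \mathrm{clip}(\hat T_h^l\overline V_{h+1}^l+\beta_lx_h^l)\big\},\\ \underline Q_h^l&\leftarrow\max\big\{\underline Q_h^l,\ \underline Q_h^{l-1},\ \mathrm{clip}(\hat T_h^l\underline V_{h+1}^l-\beta_lx_h^l)\big\}.\end{aligned}\tag{1}$$
A new transition gets the following weight, evaluated at its state-action pair before it is stored. We omit the level and step indices.
$$\sigma^2=1+\Big[\hat P(\overline V^2)-\mathrm{clip}(\hat P\underline V)^2+MH\,\hat P(\overline V-\underline V)\Big]_++\Gamma x .\tag{2}$$

A *session* is the remainder of an episode from some step and state onward. In the online protocol, each episode is a session.

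**Algorithm 1 (NI-VI).** *Input:* $\delta$ and top levels $L_1\le L_2\le\cdots$. Start with empty datasets and with $\underline Q_h^l=0$, $\overline Q_h^l=H$ for all $l\ge0$. For session $k=1,2,\dots$:

1. For $l=1,\dots,L_k$, refresh level $l$ in any of these cases: it has never been refreshed; level $l-1$ was just refreshed; or some $\det\Sigma_h^l$ has more than doubled since its last refresh.
2. Receive the starting step and state, and set $\ell\leftarrow L_k$.
3. At each remaining step $h$:
   - Choose $a_h\in\arg\max_a\overline Q_h^\ell(s_h,a)$.
   - Lower $\ell$ to the smallest $l\in\{1,\dots,\ell\}$ with $(\overline Q_h^l-\underline Q_h^l)(s_h,a_h)>\varepsilon_l$, if there is one.
   - Play $a_h$ and store the transition in $\mathcal D_h^\ell$ with weight (2).

By (1), the intervals $[\underline Q^l,\overline Q^l]$ shrink both over time and as $l\le L_k$ increases. For the top levels used below, episode $k$ takes $\mathrm{poly}(d,H,|\mathcal A|,k)$ arithmetic operations.

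### 4.2 Lifetime regret with high probability

**Theorem 1.** *Run NI-VI in the online protocol with $L_k=k$. With probability at least $1-\delta$, both of the following hold.*

*(a) Under Assumption 1, with $\iota=\log(4dH^2/(\delta\Delta_{\min}))$,*
$$\mathrm{Reg}(\infty)\le C\Big(\frac{\Lambda\iota^3}{\Delta_{\min}}+\Xi\iota^9\Big).$$

*(b) With or without a gap, $\mathrm{Reg}(K)\le(\sqrt{\Lambda K}+\Xi)\,\mathrm{polylog}(d,H,K,1/\delta)$ for all $K$.*

**Comparing with Zhang et al. (2024).** Their bound also needs no knowledge of the gap and no distributional condition. Our leading term is smaller by $dH^2$. Their bound has no additive term $\Xi$, so it can be better for large gaps. They also allow misspecification, which we do not treat.

### 4.3 Lifetime regret in expectation

With probability $\delta$, NI-VI may discard an optimal action forever. Letting $\delta$ decrease with $k$ repairs this. However, a state first met at time $1/p$ then costs $\log(1/p)$, so the bound depends on visitation probabilities. We instead keep an ensemble with fixed confidence parameters and choose among its members state by state.

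*Copy* $m\ge1$ is a separate instance of NI-VI with $\delta_m=8^{-m}/H$ and constant top level $m$. It performs Step 1 at creation and immediately after each session. Write $\underline Q^{(m)},\underline V^{(m)},\overline V^{(m)},N^{(m)}$ for its level-$m$ quantities.

Copy $m$ is *exhausted* once it has had more than $N^{(m)}$ sessions. It *accepts* $(h,s)$ if it is exhausted or if
$$\overline V_h^{(m)}(s)-\underline V_h^{(m)}(s)\le\varepsilon_m .$$
A dummy copy $0$, with $\underline Q^{(0)}=0$ and $\varepsilon_0=H$, accepts everything.

**Algorithm 2 (Tiered NI-VI).** In round $k$, let $m_k=\lfloor\log_2k\rfloor$.

- *Exploitation.* Start with $j=m_k$. At each step, lower $j$ until copy $j$ accepts $(h,s_h)$. Play an action maximizing $\underline Q_h^{(j)}(s_h,\cdot)$.
- *Exploration.* Draw $m\ge1$ with probability $q_m=1/(m(m+1))$, and follow the exploitation policy. If $m\le m_k$ and a pair $(h,s_h)$ is reached that copy $m$ does not accept, give the rest of the episode to copy $m$ as a session.

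**Theorem 2.** *Under Assumption 1, Algorithm 2 satisfies*
$$\begin{aligned}\mathbb E\,\mathrm{Reg}^E(\infty)&\le\Big(\frac\Lambda{\Delta_{\min}}+\Xi\Big)\mathrm{polylog}(d,H,1/\Delta_{\min}),\\ \mathbb E\,\mathrm{Reg}^O(K)&\le\Big(\frac\Lambda{\Delta_{\min}}+\Xi\Big)\mathrm{polylog}(d,H,1/\Delta_{\min},K).\end{aligned}$$
*With or without a gap, both tiers have expected regret at most $(\sqrt{\Lambda K}+\Xi)\,\mathrm{polylog}(d,H,K)$ after $K$ rounds.*

**Comparing with Huang et al. (2022).** In their tabular setting, our exploitation bound is $\tilde O(SAH^3/\Delta_{\min}+S^{5/2}AH^3)$. No visitation probability appears, even inside a logarithm. They allow any explorer with a suitable logarithmic regret guarantee, whereas we design both tiers.

**Comparing with Nguyen-Tang et al. (2023).** Their ensemble becomes exactly optimal after a time that depends on concentrability coefficients and a feature eigenvalue, assuming unique optimal actions and spanning features. We bound the total loss instead of the time of the last mistake. Together with control over the log, this removes all of those conditions.

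### 4.4 Lower bound

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for $d\ge5$, $H\ge2$ and $0<\Delta\le cH$. For every online algorithm, there is a linear MDP with four states, $e^{O(d)}$ actions and $\Delta_{\min}\ge\Delta$ on which*
$$\mathbb P\big(\mathrm{Reg}(\infty)\ge c\,d^2H^3/\Delta\big)\ge c .$$
*The same holds for $\mathrm{Reg}^E(\infty)$ of every tiered algorithm, even one that learns from both tiers.*

**Remark 1.** For $\Delta_{\min}\le d^{-4}H^{-3/2}$, the term $\Xi$ is dominated. In this range, Theorem 1(a) with $\delta<c$ and the first bound of Theorem 2 are minimax optimal up to logarithms. Theorem 3 also closes, for large action sets, the factor of $d$ left open by Zhang et al. (2026).

## 5 Proof Overview

**For Theorem 1.** While the pointer is above level $l$, the chosen action has gap at most $\varepsilon_l$. When $\varepsilon_l<\Delta_{\min}$, all regret therefore comes from the parts of episodes spent at levels at most $l$. Along such a part we telescope $2\overline Q-\underline Q-Q^*$, which can only increase when the pointer drops. This bounds the starting widths and the gaps of $n$ such parts by $\tilde O(\sqrt{\Lambda n}+\Xi)$. Nearly all starting widths exceed $\varepsilon_l$, so $n$ is finite.

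**For Theorem 2.** A stretch of steps that follows copy $j$ costs at most $\varepsilon_j$, and costs nothing if $\varepsilon_j<\Delta_{\min}$. Below the top copy, it occurs only when copy $j+1$ rejects a state. The explorer meets such states with proportional probability, and each meeting uses up part of the finite budget of copy $j+1$. The same count limits the harm done by a copy whose intervals are wrong.

**For Theorem 3.** Each episode contains one of $\lfloor H/2\rfloor$ independent linear bandits, with payoffs of order $H$. Identifying its best action takes order $d$ nats of information, which requires order $d^2H^2/\Delta^2$ visits.

## 6 Discussion

We have determined the leading term of the lifetime regret in linear MDPs, up to logarithms, in both protocols. We do not know the best additive term, and we have not optimized the logarithms. The lower bound uses exponentially many actions, so it does not exclude a better dependence on $d$ for small action sets. Theorem 2 makes no claim about explorers other than ours.

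## Appendix A: Proof of Theorem 1

We analyze two uses of NI-VI together.

- **Case I:** $L_k=k$.
- **Case II:** $L_k=m$ for all $k$, and every session starts where $\overline V^m-\underline V^m>\varepsilon_m$. Only levels $l\le m$ are considered.

The starts of sessions may depend on the past in any way. Constants $C$ may depend on $c_1$ but not on $c_0$. Lemmas 4–6 are in Appendix D.

Let $\ell_h$ be the level at which step $h$ of a session is stored. An *$l$-run* is the set of steps of a session with $\ell_h\le l$, when this set is nonempty. It is a suffix of the session. Let $v_h(s,a)$ be the variance of $V_{h+1}^*$ at the next state.

### Step 1: Concentration

Fix a level $l$ and drop its index. Suppose every dataset at levels at most $l$ has at most $e^\iota$ entries. Since $\sigma_t\ge1$, each of their matrices satisfies
$$\log\det(\Sigma/\lambda)\le d\log\big(1+e^\iota/(d\lambda)\big)\le3d\iota.\tag{3}$$
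Each of these levels is therefore refreshed at most $CldH\iota$ times.

As $l\le\iota$, the function $\overline Q_h^l$ is a minimum, and $\underline Q_h^l$ a maximum, of at most $CdH\iota^3$ functions of the form $\mathrm{clip}(\phi_h^\top w\pm\|\phi_h\|_B)$, where $B\succeq0$ and $\|w\|,\|B\|\le e^{C\iota}$. Let $\mathcal V_h$ be the class of all maxima over actions of such functions. Put
$$\mathcal G_h=\{V-V_{h+1}^*,\ V,\ V^2/H:\ V\in\mathcal V_{h+1}\}.$$

Discretizing the parameters gives an $e^{-\iota}$-net of $\mathcal G_h$ in sup norm, with elements bounded by $H$ and log-size at most $Cd^3H\iota^4$. In the tabular case, discretizing the values gives log-size at most $CS\iota$. Choose $c_1$ so that $M\ge3\kappa\iota$ and the log-size is at most $M-\iota$. For large $c_0$ we also have $M\le e^\iota$.

**Lemma 1.** *With probability at least $1-6dHe^{-\iota}$, the following hold for every $h$, at all times when $|\mathcal D_h^l|\le e^\iota$.*

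*(i) If $\sigma_t^2\ge1+v_h(s_t,a_t)$ for all stored $t$, then $|\hat T_hV_{h+1}^*-Q_h^*|\le10\sqrt{\kappa\iota}\,x_h$.*

*(ii) Let $f\in\mathcal G_h$ and $\rho\in\{1,H\sqrt M\}$. If $P_h(f^2)(s_t,a_t)\le\rho^2\sigma_t^2/M$ for all stored $t$, then $|\hat P_hf-P_hf|\le11\rho\,x_h$.*

*Proof.* Each regression error is at most $x_h$ times the sum of two terms. One is the regularization bias, at most $2H\sqrt{d\lambda}=1$. The other is $\|\sum_t\phi_t\eta_t/\sigma_t^2\|_{\Sigma^{-1}}$, where $\eta_t$ is the centered target.

We apply Lemma 5 with $z_t=\phi_t/\sigma_t$. Its $w_t$ equals $x_t/\sigma_t$, where $x_t$ is the uncertainty at insertion. By (2), $x_t/\sigma_t^2\le1/\Gamma$.

For (i), take
$$\xi_t=\frac{r_t+V_{h+1}^*(s_t')-Q_h^*(s_t,a_t)}{\sqrt2\,\sigma_t}\,\mathbf 1\{\sigma_t^2\ge1+v_h(s_t,a_t)\}.$$
Its conditional variance is at most $1$, and $|\xi_t|w_t\le H/\Gamma\le\iota^{-1/2}$. With $D=3\kappa\iota$ and $\chi=\iota$, the noise term is at most $6\sqrt{2\kappa\iota}$.

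For (ii), fix $\rho$ and a net element $g$, and take
$$\xi_t=\frac{\sqrt M\,\big(g(s_t')-P_hg(s_t,a_t)\big)}{2\rho\sigma_t}\,\mathbf 1\{P_h(g^2)(s_t,a_t)\le4\rho^2\sigma_t^2/M\}.$$
Its conditional variance is at most $1$, and $|\xi_t|w_t\le H\sqrt M/\Gamma\le M^{-1/2}$. With $\chi=M$ we get $\|\sum_tz_t\xi_t\|_{\Sigma^{-1}}\le3\sqrt{2M}$.

If $f$ satisfies the hypothesis and $g$ is within $e^{-\iota}$ of $f$, all the indicators equal one. The noise term for $g$ is then at most $6\sqrt2\rho$. Replacing $g$ by $f$ adds at most $2e^{-\iota/2}\le1$, because $\|\sum_tz_tb_t\|_{\Sigma^{-1}}^2\le\sum_tb_t^2$ for any scalars $b_t$.

In the tabular case $\Sigma$ is diagonal, and we apply Lemma 5 to each coordinate separately, with $D=3\iota$. A union bound over steps, coordinates, net elements and $\rho$ finishes the proof. ∎

We need two more events. At step $h$ of a session, define the function
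$$f_{h+1}=2\overline V_{h+1}^{\ell_h}-\underline V_{h+1}^{\ell_h}-V_{h+1}^*,$$
truncated to $[0,2H]$. The truncation is inactive when the intervals are valid. Apply Lemma 4(a) with $\gamma=1/H$. For each $h$, with probability at least $1-e^{-\iota}$, at all times,
$$\sum P_hf_{h+1}(s_h,a_h)\le\Big(1+\frac1H\Big)\sum f_{h+1}(s_{h+1})+4H^2\iota,\tag{4}$$
where both sums range over the $l$-runs that contain step $h$.

Next, $0\le P_hV_{h+1}^*(s_h,a_h)\le V_h^*(s_h)\le H$. Conditionally on the start of a run, shifting the index and telescoping gives
$$\mathbb E\sum_hv_h\le\mathbb E\sum_h\big[V_h^*(s_h)^2-(P_hV_{h+1}^*)^2\big]\le2H\,\mathbb E\sum_h\big[V_h^*(s_h)-P_hV_{h+1}^*\big]\le2H^2.$$
The sum for one run is at most $H^3$. By Lemma 4(b), with probability at least $1-e^{-\iota}$, for every $n$ the first $n$ $l$-runs satisfy
$$\sum v_h(s_h,a_h)\le4H^2n+H^3\iota.\tag{5}$$

Let $\mathcal E$ be the event that Lemma 1, (4) and (5) hold at all levels. For large $c_0$, its complement has probability at most $\sum_l8dHe^{-\iota_l}\le\delta/2$.

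### Step 2: Validity of the intervals

**Lemma 2.** *On $\mathcal E$, as long as $|\mathcal D_h^l|\le e^{\iota_l}$ for all $l$ and $h$, every level in use satisfies the following after Step 1 of Algorithm 1.*

*(a) $\underline Q_h\le T_h\underline V_{h+1}\le Q_h^*\le\overline Q_h$.*

*(b) $\overline Q_h\le T_h\overline V_{h+1}+3\beta x_h$ and $\underline Q_h\ge T_h\underline V_{h+1}-3\beta x_h$.*

*(c) With $g_h=P_h(\overline V_{h+1}-\underline V_{h+1})$, the weight (2) satisfies*
$$1+v_h+MHg_h\le\sigma^2\le1+v_h+2MHg_h+2\Gamma x_h.$$

*Proof.* We use induction over sessions, then over increasing levels, then over decreasing steps.

Consider a refresh at step $h$, and let $V$ be the new $\overline V_{h+1}$ or $\underline V_{h+1}$. By induction, $V$ and $V_{h+1}^*$ both lie in every earlier value interval of this level. Part (c) at earlier times therefore gives
$$P_h\big((V-V_{h+1}^*)^2\big)(s_t,a_t)\le\sigma_t^2/M,\qquad \sigma_t^2\ge1+v_h(s_t,a_t)$$
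for all stored $t$. Adding Lemma 1(i) and Lemma 1(ii) with $\rho=1$ yields $|\hat T_hV-T_hV|\le\beta x_h$.

All three upper candidates in (1) are thus at least $Q_h^*$. The new lower candidate is at most $T_h\underline V_{h+1}$. So are the other two, because $\underline V_{h+1}$ dominates its earlier version and its version at the previous level. This proves (a).

The same estimate gives (b) with $2\beta x_h$ at the time of the refresh. Until the next refresh the determinant at most doubles, so $x_h$ shrinks by at most a factor $\sqrt2$ (Lemma 6). This proves (b).

For (c), let $F=P_h(\overline V_{h+1}^2)-(P_h\underline V_{h+1})^2+MHg_h$. By (a),
$$v_h+MHg_h\le F\le v_h+(M+2)Hg_h.$$
The hypothesis of Lemma 1(ii) always holds for $\rho=H\sqrt M$. Hence the bracket in (2) differs from $F$ by at most $(H+2H+2MH)\cdot11H\sqrt M\,x_h\le\Gamma x_h$. ∎

### Step 3: Counting the runs

**Lemma 3.** *On $\mathcal E$, the conclusions of Lemma 2 hold at all times. For every $l$, the number $n$ of completed $l$-runs never exceeds $N_l$, and the sum of the gaps over their steps is at most*
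$$C\big(\sqrt{\Lambda\iota_l^3n}+\Xi\iota_l^9\big).\tag{6}$$

*Proof.* Suppose the bound $n\le N_l$ holds for all $l$ before a session. We choose $c_0$ last, so that $N_l+1\le e^{\iota_l}$ for all $l$. Lemma 2 then applies through the end of that session. We show that $n\le N_l$ and (6) hold afterwards.

Fix $l$. At a step of an $l$-run, evaluate $x_h,\sigma_h,g_h,v_h$ at $(s_h,a_h)$ and at level $\ell_h$. Let $\iota,\beta,M,\Gamma$ be the level-$l$ parameters, which dominate those of lower levels. Write $\Delta_h=\Delta_h(s_h,a_h)$ and
$$u_h=(2\overline Q_h^{\ell_h}-\underline Q_h^{\ell_h}-Q_h^*)(s_h,a_h),\qquad b_h=\min\{2H,9\beta x_h\},$$
with $u_{H+1}=\Delta_{H+1}=0$. Then
$$u_h\le P_hf_{h+1}(s_h,a_h)+b_h,\qquad 0\le f_{h+1}(s_{h+1})\le u_{h+1}-\Delta_{h+1}.\tag{7}$$
The first inequality follows from Lemma 2(b) and $u_h\le2H$. The second holds because $a_{h+1}$ is greedy at level $\ell_h$, and the interval at level $\ell_{h+1}\le\ell_h$ contains the one at level $\ell_h$.

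At the first step of a run, $a_h$ is greedy at some level at least $\ell_h$. Hence $V_h^*(s_h)\le\overline Q_h^{\ell_h}(s_h,a_h)$, and so $\Delta_h\le u_h$.

Moreover, $u_h>\varepsilon_l$ at the first step of all but at most $l$ runs. If $L_k>l$, this follows from the rule that lowered the pointer. In Case II with $l=m$, it follows from the starting condition. The only other runs are the sessions $k\le l$ of Case I.

*Telescoping.* Among the runs that contain step $h$, define:

- $U_h$, $B_h$ and $G_h$, the sums of $u_h$, $b_h$ and $P_hf_{h+1}(s_h,a_h)$;
- $W_h$, the sum of $u_h$ over the runs that start at $h$;
- $R_h$, the sum of $\Delta_h$ over the runs that started earlier.

Put $X_h=U_h-W_h-R_h$ and $X_{H+1}=0$. By (7), $X_h\ge0$. By (4) and (7),
$$X_h+W_h+R_h\le G_h+B_h,\qquad G_h\le(1+1/H)X_{h+1}+4H^2\iota.$$
Let $B=\sum_hB_h+4H^3\iota$. Unrolling, with $(1+1/H)^H\le e$, gives
$$\sum_h(W_h+R_h)\le eB,\qquad \sum_hG_h\le CHB.\tag{8}$$
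Thus both $(n-l)\varepsilon_l$ and the sum of the gaps are at most $eB$.

*Bounding $B$.* Let $y_h=x_h/\sigma_h$. Apply Lemma 6 and (3) to each of the $lH$ datasets. Summing over all steps of the runs,
$$\sum\min\{1,y_h^2\}\le Y:=6dH\iota^2.$$
Let $\omega_h^2=1+v_h+2MHg_h$. Since $g_h\le P_hf_{h+1}$, inequalities (5) and (8) give
$$\sum\omega_h^2\le5H^2n+CMH^2B.$$

Lemma 2(c) gives $\sigma_h^2\le\omega_h^2+2\Gamma\sigma_hy_h$, so $\sigma_h\le\omega_h+2\Gamma y_h$. We use $b_h\le9\beta(\omega_hy_h+2\Gamma y_h^2)$ when $y_h<1$, and $b_h\le2H$ otherwise. By Cauchy–Schwarz,
$$B\le C\big(\beta H\sqrt{Yn}+\beta H\sqrt{MYB}+\beta\Gamma Y\big).$$
The middle term, with its constant, is at most $B/2+C\beta^2H^2MY$, and $\beta H^2M\le\Gamma$. Therefore
$$B\le C\big(\beta H\sqrt{Yn}+\beta\Gamma Y\big)\le C\big(\sqrt{\Lambda\iota^3n}+\Xi\iota^9\big).$$
This proves (6). Solving $(n-l)\varepsilon_l\le eB$ for $n$ gives $n\le N_l$, for a constant $c_2$ that does not depend on $c_0$. ∎

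### Step 4: Conclusion

Work on $\mathcal E$, and consider a step outside all $l$-runs. Its action is greedy at a level above $l$, and its level-$l$ width is at most $\varepsilon_l$. By nestedness,
$$V_h^*(s_h)\le\overline Q_h^l(s_h,a_h)\le Q_h^*(s_h,a_h)+\varepsilon_l.\tag{9}$$

Let $l^*$ be the first level with $\varepsilon_{l^*}<\Delta_{\min}$, so that $\varepsilon_{l^*}\ge\Delta_{\min}/2$. By (9), all steps outside $l^*$-runs have zero gap. By (6) with $n\le N_{l^*}$, the sum of all gaps ever incurred is at most
$$C\big(\Lambda\iota_{l^*}^3/\Delta_{\min}+\Xi\iota_{l^*}^9\big).\tag{10}$$

For part (b), take $l=\lceil\log_2(2KH^2)\rceil$. In the first $K$ episodes, the steps outside $l$-runs contribute at most $1$ by (9). The rest are bounded by (6) with $n\le K$.

Finally, the gaps of one episode sum to at most $H^2$. By Lemma 4(a), with probability at least $1-\delta/2$, for all $K$, $\mathrm{Reg}(K)$ is at most twice the realized sum of gaps plus $2H^2\log(2/\delta)$. Both parts follow. ∎

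## Appendix B: Proof of Theorem 2

Every copy $m\ge1$ runs in Case II. Call it *sound* in round $k$ if, at the start of the round, it is not exhausted and its top level satisfies Lemma 2(a). By Lemma 3, copy $m$ is sound in all rounds with probability at least $1-\delta_m$. Copy $0$ is always sound.

### Step 1: The cost of following one copy

Condition on the history before round $k$. The steps at which $\pi^{E,k}$ follows copy $j$ form an interval, because its pointer only decreases.

Suppose copy $j$ is sound, and let $e_h=V_h^*-\underline V_h^{(j)}\ge0$. At each step of the interval, acceptance and Lemma 2(a) give
$$\varepsilon_j\ge e_h(s_h)=\Delta_h(s_h,a_h)+(Q_h^*-\underline Q_h^{(j)})(s_h,a_h)\ge\Delta_h(s_h,a_h)+P_he_{h+1}(s_h,a_h).$$
By optional stopping, the expected sum of gaps over the interval, given its start, is at most $\varepsilon_j$. If $\varepsilon_j<\Delta_{\min}$, each of these gaps is zero. If the copy is not sound, the expected sum is still at most $H$.

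### Step 2: How often a copy is followed

For $1\le m\le m_k$, let $p_{k,m}$ be the conditional probability that $\pi^{E,k}$ reaches a pair that copy $m$ does not accept. Put $p_{k,m}=0$ for $m>m_k$. The probability of following copy $j$ at some step of round $k$ is at most
$$\mathbf 1\{m_k=j\}+p_{k,j+1}.$$

The explorer imitates $\pi^{E,k}$ until it hands over control. So copy $m$ receives a session in round $k$ with conditional probability exactly $q_mp_{k,m}$. It receives at most $2N^{(m)}$ sessions on every sample path, because an exhausted copy accepts everything.

Let $k_0$ be any random round such that the event $\{k_0\le k\}$ is determined before round $k$. Counting the sessions from round $k_0$ onward gives
$$\mathbb E\sum_{k\ge k_0}\big(\mathbf 1\{m_k=j\}+p_{k,j+1}\big)\le\mathbb P(k_0<\infty)\,Z_j,\qquad Z_j:=2^j+\frac{2N^{(j+1)}}{q_{j+1}}.\tag{11}$$
By the choice of parameters,
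$$Z_j\le C\Big(\frac\Lambda{\varepsilon_j^2}+\frac\Xi{\varepsilon_j}\Big)\big(j+\log(4dH)\big)^{11}.\tag{12}$$

### Step 3: The exploitation tier

Apply (11) once with $k_0=1$, and once with $k_0$ the first round in which copy $j$ is not sound. Together with Step 1,
$$\mathbb E\,\mathrm{Reg}^E(\infty)\le\sum_{j\ge0:\ \varepsilon_j\ge\Delta_{\min}}\varepsilon_jZ_j+\sum_{j\ge1}H\delta_jZ_j.$$
By (12), the first sum is at most $(\Lambda/\Delta_{\min}+\Xi)\,\mathrm{polylog}(d,H,1/\Delta_{\min})$.

In the second sum, $H\delta_j=8^{-j}$, while $Z_j$ grows at most as $4^j$ times a polynomial in $j$. Since $\Lambda\le\Xi$, this sum is at most $\Xi\,\mathrm{polylog}(d,H)$.

Without a gap, over $K$ rounds, the first sum is replaced by $\sum_{j\le\log_2K}\varepsilon_j\min\{K,Z_j\}$. The claimed bound follows from (12) and $\min\{\varepsilon K,\Lambda/\varepsilon\}\le\sqrt{\Lambda K}$.

### Step 4: The exploration tier

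The steps before a handover contribute at most $\mathbb E\,\mathrm{Reg}^E(K)$. All other steps belong to sessions of copies $m\le\log_2K$.

On the event $\mathcal E$ of copy $m$, its gaps sum to at most
$$C\big(\Lambda\iota_m^3/\Delta_{\min}+\Xi\iota_m^9\big),$$
where $\iota_m\le C'(m+\log(2dH))$ for an absolute constant $C'$. For $m\ge l^*$ this follows from (10). For $m<l^*$ it follows from (6) with $l=m$, since every session is an $m$-run and $\varepsilon_m\ge\Delta_{\min}$. Without a gap, we use (6) with $l=m$ and $n\le K$.

The complement of this event contributes at most $2\delta_mH^2N^{(m)}$ in expectation. These terms sum over $m$ to at most $\Xi\,\mathrm{polylog}(d,H)$. Summing over the copies completes the proof. ∎

## Appendix C: Proof of Theorem 3

We use a waiting state as in Domingues et al. (2021), and Fano's inequality with a mixture as reference measure, as in Yang and Barron (1999). Dependence on $d^2$ is classical for linear bandits without a gap condition (Dani et al., 2008). Here a packing enforces the gap.

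### Construction of a hard instance

Let $p=d-3\ge2$, $J=\lfloor H/2\rfloor$ and $\rho=e^{-9}$. Lift a maximal $\rho$-packing of the unit ball of $\mathbb R^{p-1}$ to the upper unit hemisphere of $\mathbb R^p$, and call the result $\mathcal A$. Then
$$9(p-1)\le\log|\mathcal A|\le Cp,\qquad \langle a,a'\rangle\le1-\rho^2/2\quad\text{for }a\ne a'.$$

Set $\alpha=2\Delta/(\rho^2(H-J))$, which is at most $1/8$ for small $c$. Draw $a_1^*,\dots,a_J^*$ independently and uniformly from $\mathcal A$. Let $\vartheta_h=\alpha a_h^*$ for $h\le J$, and $\vartheta_h=0$ otherwise.

The states are *wait*, *play*, *good* and *bad*.

- An episode starts in *play* with probability $1/J$, and otherwise in *wait*.
- At a step $h<J$, *wait* moves to *play* with probability $1/(J-h)$. In all other cases it stays in place.
- From *play*, action $a$ leads to *good* with probability $\frac12+\langle\vartheta_h,a\rangle$, and otherwise to *bad*.
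- The states *good* and *bad* are absorbing.

Thus *play* is visited exactly once, at a uniformly random step in $\{1,\dots,J\}$, whatever the learner does.

The features of *wait*, *good* and *bad* are $e_1,e_2,e_3$, and $\phi(\textit{play},a)=(0,\frac12,\frac12,a/2)$. Take
$$\mu_h=\big(P_h(\cdot\mid\textit{wait}),\ \delta_{good},\ \delta_{bad},\ 2\vartheta_h(\delta_{good}-\delta_{bad})\big),\qquad \theta_h=\mathbf 1\{h>J\}\,e_2,$$
with deterministic rewards. Definition 1 holds because $3+16\|\vartheta_h\|^2\le d$.

Gaps are positive only at *play* with $h\le J$ and $a\ne a_h^*$. There they equal
$$(H-J)\,\alpha\,(1-\langle a,a_h^*\rangle)\in[\Delta,\ 4\Delta/\rho^2].$$

### The information bound

Let $K_0=\lceil Jp^2/(11\alpha^2)\rceil$, and fix $k\le K_0$ and $h\le J$. Condition on the parameters of the other steps. Let $\mathbb P_\vartheta$ be the law of all data before round $k$ when $\vartheta_h=\vartheta$. These data contain at most $2(k-1)/J$ visits to $(h,\textit{play})$ in expectation.

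Let $\bar{\mathbb P}$ be the average of $\mathbb P_{\vartheta'}$ over the ball of radius $2\alpha$ about the origin. If $\|\vartheta\|=\alpha$, the ball of radius $\alpha$ about $\vartheta$ lies inside it and has a $2^{-p}$ fraction of its volume. For $\vartheta'$ uniform on the smaller ball, Jensen's inequality gives
$$\mathrm{KL}(\mathbb P_\vartheta\|\bar{\mathbb P})\le p\log2+\mathbb E_{\vartheta'}\mathrm{KL}(\mathbb P_\vartheta\|\mathbb P_{\vartheta'}).$$

All transition probabilities from *play* lie in $[\frac14,\frac34]$. A visit with action $a$ therefore contributes at most $\frac{16}3\langle\vartheta-\vartheta',a\rangle^2$ to the last divergence. The actions are distributed under $\mathbb P_\vartheta$, independently of $\vartheta'$, and $\mathbb E_{\vartheta'}\langle\vartheta-\vartheta',a\rangle^2\le\alpha^2/p$. By the chain rule, the last term is at most $11(k-1)\alpha^2/(Jp)\le p$.

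The mutual information between $a_h^*$ and the data is thus at most $p(1+\log2)$. The steps of round $k$ before *play* reveal nothing more. By Fano's inequality, the action chosen at $(h,\textit{play})$ in round $k$ equals $a_h^*$ with probability at most
$$\frac{p(1+\log2)+\log2}{9(p-1)}<\frac12 .$$

### Conclusion

Averaged over the prior, the regret of the first $K_0$ rounds has mean at least $K_0\Delta/2$. It never exceeds $4K_0\Delta/\rho^2$. Hence it is at least $K_0\Delta/4$ with probability at least $\rho^2/16$, and the same is true for some fixed instance. Finally,
$$K_0\Delta\ge\frac{\rho^4p^2J(H-J)^2}{44\,\Delta}=\Omega\Big(\frac{d^2H^3}\Delta\Big).\qquad∎$$

## Appendix D: Auxiliary Lemmas

Part (a) of the next lemma is a standard time-uniform version of the improved online-to-batch inequality of Nguyen-Tang et al. (2023).

**Lemma 4.** *Let $X_t\in[0,R]$ be adapted, with conditional means $\bar X_t$. Let $\gamma\in(0,1]$ and $\chi>0$. Each of the following holds for all $n$ simultaneously with probability at least $1-e^{-\chi}$:*
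$$\text{(a)}\ \ \sum_{t\le n}\bar X_t\le(1+\gamma)\sum_{t\le n}X_t+\frac{2R\chi}\gamma,\qquad\qquad \text{(b)}\ \ \sum_{t\le n}X_t\le2\sum_{t\le n}\bar X_t+R\chi.$$

*Proof.* By convexity, $\exp\big(\sum_{t\le n}[\eta X_t-(e^\eta-1)\bar X_t]/R\big)$ is a supermartingale for every real $\eta$. Apply Ville's inequality. For (a), take $\eta=-\gamma$ and use $1-e^{-\gamma}\ge\gamma/(1+\gamma)$. For (b), take $\eta=1$. ∎

The next lemma is a variant of the Bernstein-type bound of Zhou and Gu (2022).

**Lemma 5.** *Let $z_t$ be predictable vectors. Let $\xi_t$ be adapted, with conditional mean zero and conditional variance at most $1$. Put $Z_t=\lambda I+\sum_{i\le t}z_iz_i^\top$ and $w_t=\|z_t\|_{Z_{t-1}^{-1}}$. Suppose that, almost surely for all $t$, $\log\det(Z_t/\lambda)\le D$ and $|\xi_t|w_t\le\chi^{-1/2}$, where $\chi\ge1$. Then, with probability at least $1-2e^{-\chi}$, for all $t$,*
$$\Big\|\sum_{i\le t}z_i\xi_i\Big\|_{Z_t^{-1}}\le r:=3\sqrt{D+\chi}.$$

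*Proof.* Let $U_t$ be the square of the left side, and let $m_t=z_t^\top Z_{t-1}^{-1}\sum_{i<t}z_i\xi_i$. The Sherman–Morrison formula gives
$$U_t-U_{t-1}=\frac{2\xi_tm_t-m_t^2+\xi_t^2w_t^2}{1+w_t^2}.$$

Put $X_t=2\xi_tm_t\mathbf 1\{U_{t-1}\le r^2\}/(1+w_t^2)$. Since $|m_t|\le w_t\sqrt{U_{t-1}}$, we have $|X_t|\le2r/\sqrt\chi$. The conditional variance of $X_t$ is at most $4m_t^2/(1+w_t^2)$.

Apply Ville's inequality with exponent $\sqrt\chi/(2r)\le1/4$, using $e^y\le1+y+y^2$ for $y\le1$. With probability at least $1-e^{-\chi}$, for all $t$,
$$\sum_{i\le t}X_i\le\sum_{i\le t}\frac{m_i^2}{1+w_i^2}+2r\sqrt\chi.$$

The terms $\xi_i^2w_i^2/(1+w_i^2)$ lie in $[0,1/\chi]$, and their conditional means sum to at most $\sum_i\log(1+w_i^2)\le D$. By Lemma 4(b), their sum never exceeds $2D+1$, with probability at least $1-e^{-\chi}$.

On both events, induction on $t$ gives $U_t\le2r\sqrt\chi+2D+1\le r^2$. ∎

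**Lemma 6 (Abbasi-Yadkori et al., 2011, Lemmas 11 and 12).** *For any vectors $z_i$, with $Z_t$ and $w_t$ defined as in Lemma 5,*
$$\sum_{i\le t}\min\{1,w_i^2\}\le2\log\det(Z_t/\lambda).$$
*If $Z'\succeq Z\succ0$, then $\|\phi\|_{Z^{-1}}^2\le(\det Z'/\det Z)\,\|\phi\|_{Z'^{-1}}^2$ for every $\phi$.*
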